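# THE NUMBER OF FACIAL REDUCTION STEPS NEEDED TO REACH THE NEWTON POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waki and Muramatsu showed that the monomials outside half the Newton polytope of an SOS polynomial can be removed by facial reduction. We determine, up to an absolute constant factor, how many iterations this takes in the worst case. For $n$ variables, degree at most $2r$ and at most $t$ terms, put $m=\min\{n,r,t\}$. Then $25mr$ suitably chosen iterations always suffice. For an explicit sum of $m$ squared monomials, every choice needs at least $mr-m(m+1)/2+1$ iterations, and this is the exact worst case when $m\le2$. We also show that no bound polynomial in $n$ and $r$ holds for the original elimination method, or for facial reduction continued to the minimal cone.

Key words: Facial Reduction, Singularity Degree, Sums of Squares, Newton Polytope.

## 1. INTRODUCTION

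Whether a polynomial of degree at most $2r$ in $n$ variables is a sum of squares (SOS) is decided by a semidefinite program (SDP) whose matrix is indexed by $\binom{n+r}{r}$ monomials. Reznick [8] proved that only the monomials in half the Newton polytope can occur in the squares. Kojima *et al.* [5] gave a procedure which discards further monomials. Following [12], we call it the *elimination method for a sparse SOS polynomial* (EMSSOSP).

Waki and Muramatsu [12] proved two facts about EMSSOSP. It returns the same set when the Newton polytope computation is skipped, and each of its iterations is an iteration of the facial reduction algorithm (FRA) of Borwein and Wolkowicz [1]. Hence FRA reaches the Newton polytope by itself. This approach was developed further in [6, 10]; see also [3, Section 6.4]. The only earlier bounds we know on the number of iterations are of the order of the number of monomials, as in [10, Theorem 3]. The count matters because the length of a shortest complete facial reduction, the *singularity degree*, determines the exponent in Sturm's error bound [11].

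This paper determines how far the number of iterations can be reduced. If the polynomial has at most $t$ terms, then the fastest run of FRA reaches the Newton polytope in
$$\Theta\bigl(r\cdot\min\{n,r,t\}\bigr)$$
iterations in the worst case (Theorem 3.3). This is also the worst-case increase in singularity degree caused by skipping the Newton polytope computation. We count iterations, not arithmetic operations.

Two examples show the limits of the upper bound. For $2\le r\le n$, every run of EMSSOSP may need $\binom{n}{r-1}$ iterations where FRA needs at most $r$. Moreover, complete facial reduction may need exponentially many iterations, even for a sum of squared monomials.

The proofs rest on an accelerated elimination method, which is a fastest run of FRA for generic SOS polynomials with a given support. We analyze it with the scaling technique of Eisenbrand and Schulz [4] for the Chvátal rank, together with the multiscale Diophantine approximation by which Del Pia [2] sharpened their bound.

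We write $\mathbb N$ for the nonnegative integers, $\mathbb N^n_r=\{\alpha\in\mathbb N^n\mid\sum_i\alpha_i\le r\}$, and $e_1,\dots,e_n$ for the unit vectors. For sets $X,Y$ of vectors, $X+Y$ is the set of pairwise sums and $2X=\{2\alpha\mid\alpha\in X\}$. For $S\subseteq\{1,\dots,n\}$, $\mathbb N^S$ is the set of vectors in $\mathbb N^n$ which vanish outside $S$. The trace inner product is denoted by $\bullet$.

## 2. AN ACCELERATED ELIMINATION METHOD

Throughout, $n,r,t\ge1$, and $f=\sum_{\sigma\in F}f_\sigma x^\sigma$ is a nonzero SOS polynomial in $n$ variables with degree at most $2r$ and support $F$. We put
$$A=\{\alpha\in\mathbb N^n\mid 2\alpha\in F\},\qquad \bar G=\operatorname{conv}(A)\cap\mathbb N^n .$$
By [8], every SOS representation of $f$ uses only exponents in $\bar G$. In particular, $A\ne\emptyset$.

Let $\bar G\subseteq G\subseteq\mathbb N^n_r$. One iteration of EMSSOSP finds nonempty sets $B,H$ with
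$$G=B\cup H,\qquad (B+B)\cap F=\emptyset,\qquad (B+B)\cap(G+H)=\emptyset,\tag{1}$$
and replaces $G$ by $H$. The method stops when there are no such sets.

**Theorem 2.1.** (*Theorem 2.5 in [12]*) *EMSSOSP returns the same set $G^*\subseteq\bar G$ for every starting set $G$ with $\bar G\subseteq G\subseteq\mathbb N^n_r$.*

We accelerate the method by replacing $B+B$ with $2B$ in (1). For $A\subseteq H\subseteq G$, we say that $H$ is *closed in $G$* if
$$\alpha\in G\ \text{ and }\ 2\alpha\in G+H\quad\Longrightarrow\quad\alpha\in H.\tag{2}$$
If $A\subseteq G$, then every $H$ in (1) is closed in $G$. The set $G$ is closed in itself, and intersections of closed sets are closed. Thus there is a smallest closed set.

**Algorithm 2.2.** (*Accelerated elimination method*)

**Input:** $G$ with $\bar G\subseteq G\subseteq\mathbb N^n_r$.

**Step 1:** Put $G_0=G$ and $i=0$.

**Step 2:** Let $G_{i+1}$ be the smallest set closed in $G_i$. It is found by starting from $A$ and adding points according to (2).

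**Step 3:** If $G_{i+1}=G_i$, return $G_i$. Otherwise increase $i$ by one and repeat Step 2.

We call an execution of Step 2 a *round*, and we continue the sequence $G_i$ as a constant after termination.

The next lemma uses the mediated sets of Reznick [9]. We call $M\subseteq\mathbb N^n_r$ *mediated* if $A\subseteq M$ and each point of $M\setminus A$ is the midpoint of two distinct points of $M$.

**Lemma 2.3.** *Algorithm 2.2 returns $G^*$, and $G^*$ is the largest mediated set.*

*Proof:* We first show that a set $H$ closed in $G$ contains every mediated set $M\subseteq G$. Otherwise let $\alpha$ be a vertex of $\operatorname{conv}(M\setminus H)$. Since $\alpha\notin A$, we have $2\alpha=\beta+\gamma$ with distinct $\beta,\gamma\in M$. One of them lies in $H$ because $\alpha$ is a vertex. This contradicts (2).

Next, suppose that $\alpha\in G\setminus A$ is not the midpoint of two distinct points of $G$. Then $B=\{\alpha\}$ and $H=G\setminus\{\alpha\}$ satisfy (1), and $H$ is closed in $G$.

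Hence EMSSOSP and Algorithm 2.2 both preserve all mediated subsets, and both stop only at a mediated set. So both return the largest mediated subset of their input. Theorem 2.1 completes the proof. $\square$

The number of rounds spent outside the Newton polytope is bounded as follows.

**Theorem 2.4.** *Assume that $\#(A)\le t$, and let $m=\min\{n,r,t\}$. Then $G_i\subseteq\bar G$ for $i\ge25mr$. The inclusion holds for $i\ge r$ if $m=1$, and for $i\ge2r-2$ if $m=2$.*

The proof is given in Appendix A.

## 3. THE NUMBER OF ITERATIONS OF FRA

**3.1. Rounds and facial reduction.** All matrices below are symmetric and indexed by $\mathbb N^n_r$. For $H\subseteq\mathbb N^n_r$, let $K(H)$ be the face of the positive semidefinite cone consisting of the matrices which vanish outside $H\times H$. For $\bar G\subseteq G\subseteq\mathbb N^n_r$, the SDP for $f$ is
$$\text{find }V\in K(G)\quad\text{subj. to}\quad\sum_{\alpha+\beta=\sigma}V_{\alpha\beta}=f_\sigma\quad(\sigma\in\mathbb N^n_{2r}).\tag{3}$$
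Its feasible region does not depend on $G$. The smallest face containing this region is the *minimal cone*.

A *run* of FRA starts from $\mathcal F_0=K(G)$. In each iteration it chooses $y=(y_\sigma)_{\sigma\in\mathbb N^n_{2r}}$ such that
$$\sum_\sigma f_\sigma y_\sigma=0,\qquad W:=(y_{\alpha+\beta})_{\alpha,\beta}\in\mathcal F_i^*,\tag{4}$$
where $\mathcal F_i^*$ is the dual cone, and sets $\mathcal F_{i+1}=\mathcal F_i\cap\{W\}^\perp$. Every feasible $V$ satisfies $W\bullet V=0$, so each $\mathcal F_i$ contains the feasible region. Some run reaches the minimal cone [1].

The least number of iterations in which a run reaches the minimal cone is the singularity degree $\operatorname{sd}(f,G)$. We denote by $\nu(f)$ the least number of iterations in which a run from $K(\mathbb N^n_r)$ reaches a face contained in $K(\bar G)$.

We first show that a whole round costs one iteration. The certificate is scaled diagonally dominant on $G_i$, a class used in [7]. Exponential weights of this kind are familiar from tropical geometry [13].

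**Lemma 3.1.** *There is a run of FRA for (3) with $\mathcal F_i=K(G_i)$ for all $i$.*

*Proof:* Let $B=G_i\setminus G_{i+1}$ and $\theta=\#(B)+1$. With the Euclidean norm, define
$$y_{2\beta}=\theta^{2\|\beta\|^2}\quad(\beta\in B),\qquad y_\sigma=0\quad(\sigma\notin2B).$$
Since $B\cap A=\emptyset$, we have $\sum_\sigma f_\sigma y_\sigma=0$. By (2), $W$ vanishes on $G_i\times G_{i+1}$.

For distinct $\alpha,\beta\in B$, either $W_{\alpha\beta}=0$, or $\alpha-\beta\in2\mathbb Z^n$ and
$$\frac{W_{\alpha\beta}}{\sqrt{W_{\alpha\alpha}W_{\beta\beta}}}=\theta^{-\|\alpha-\beta\|^2/2}\le\theta^{-2}.$$
After scaling to unit diagonal, the block $W_{B,B}$ is therefore strictly diagonally dominant, so it is positive definite. It follows that $W\in K(G_i)^*$ and $K(G_i)\cap\{W\}^\perp=K(G_{i+1})$. $\square$

For the converse, we call $f$ *regular* if $f-\varepsilon\sum_{a\in A}x^{2a}$ is SOS for some $\varepsilon>0$. Sums of squared monomials are regular. So is every $f$ in the relative interior of the cone of SOS polynomials supported in $F$, because $\sum_{a\in A}x^{2a}$ belongs to that cone. In this sense, a generic SOS polynomial with support $F$ is regular.

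**Proposition 3.2.** *Assume that $f$ is regular. Then every run of FRA for (3) satisfies $\mathcal F_i\supseteq K(G_i)$ for all $i$. Consequently, the minimal cone is $K(G^*)$ and*
$$\operatorname{sd}(f,G)=\min\{i\mid G_i=G^*\}.$$

*Proof:* Let $D_a$ be the matrix whose only nonzero entry is a $1$ in position $(a,a)$. By regularity, (3) has a solution $V=V'+\varepsilon\sum_{a\in A}D_a$ with $V'$ positive semidefinite.

Suppose that $\mathcal F_i\supseteq K(G_i)$, and let $W$ satisfy (4). The face $\mathcal F_i$ contains $V$, so it contains $V'$ and each $D_a$. From $W\bullet V=0$ and $W\in\mathcal F_i^*$, we obtain $y_{2a}=0$ for all $a\in A$. Hence the set
$$Z=\{\alpha\in G_i\mid y_{2\alpha}=0\}$$
contains $A$.

The block $W_{G_i,G_i}$ is positive semidefinite, so $W$ vanishes on $G_i\times Z$. If $\alpha\in G_i$ and $2\alpha=\beta+\gamma$ with $\beta\in G_i$ and $\gamma\in Z$, then $y_{2\alpha}=W_{\beta\gamma}=0$. Thus $Z$ is closed in $G_i$, and $G_{i+1}\subseteq Z$. This gives $K(G_{i+1})\subseteq\mathcal F_{i+1}$, and the first assertion follows by induction.

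Applying it to a run which reaches the minimal cone, we see that this cone contains $K(G^*)$. Lemmas 2.3 and 3.1 give the opposite inclusion and the formula for $\operatorname{sd}(f,G)$. $\square$

**3.2. The worst case.** We now state the main theorem.

**Theorem 3.3.** *Let $m=\min\{n,r,t\}$ and $L=mr-m(m+1)/2+1$.*

(i) *Every nonzero SOS polynomial $f$ in $n$ variables with degree at most $2r$ and at most $t$ terms satisfies*
$$\operatorname{sd}(f,\mathbb N^n_r)-\operatorname{sd}(f,\bar G)\ \le\ \nu(f)\ \le\ 25mr .$$
*If $m\le2$, then $\nu(f)\le L$.*

(ii) *Put $e_0=0$ and $a_j=\sum_{l<j}e_l+(r-j)e_{j+1}$ for $0\le j<m$. The polynomial*
$$f=\sum_{j=0}^{m-1}x^{2a_j}=x_1^{2r}+x_2^{2r-2}+x_1^2x_3^{2r-4}+x_1^2x_2^2x_4^{2r-6}+\cdots\tag{5}$$
*has $m$ terms and satisfies*
$$\operatorname{sd}(f,\bar G)=0,\qquad \operatorname{sd}(f,\mathbb N^n_r)=\nu(f)\ge L.$$

Since $L\ge1+m(r-1)/2\ge mr/4$, the two bounds have the same order for all $n$, $r$ and $t$.

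*Proof:* (i) The bounds on $\nu(f)$ follow from Theorem 2.4 and Lemma 3.1, since $L=r$ for $m=1$ and $L=2r-2$ for $m=2$.

After $\nu(f)$ iterations we have a face contained in $K(\bar G)$. We continue with the matrices of a shortest run from $K(\bar G)$ to the minimal cone. They still satisfy (4), because a smaller face has a larger dual cone. The resulting face lies in the minimal cone and contains the feasible region, so it is the minimal cone. This proves (i).

(ii) Here $A=\{a_0,\dots,a_{m-1}\}$. We take $G_0=\mathbb N^n_r$ and follow the points
$$p_j=\sum_{l<j}e_l+(r-j)e_j\qquad(0\le j\le m).$$

**Claim 1.** $\bar G=A$ *and* $p_m\notin A$.

*Proof of Claim 1:* Put $\ell_0(\alpha)=r-\sum_i\alpha_i$ and $\ell_j(\alpha)=\alpha_j$ for $1\le j<m$. These affine functions are integral on $\mathbb Z^n$, and
$$\ell_j(a_j)=0,\qquad \ell_j(a_k)=1\quad(k>j),\qquad \ell_j(p_m)=1.$$
In particular, $p_m\ne a_j$ for every $j$. Let $\alpha=\sum_k\lambda_ka_k$ be a convex combination which lies in $\mathbb Z^n$, and let $j$ be the least index with $\lambda_j>0$. Then $\ell_j(\alpha)=1-\lambda_j$ is an integer, so $\lambda_j=1$ and $\alpha=a_j$. $\square$

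**Claim 2.** *If $0\le j<m$ and $p_j\in G_i$, then $p_{j+1}\in G_{i+r-j-1}$.*

*Proof of Claim 2:* Let $k=r-j$ and $w_l=p_j+l(e_{j+1}-e_j)$ for $0\le l\le k$. These points lie in $\mathbb N^n_r$, and
$$w_0=p_j,\qquad w_{k-1}=p_{j+1},\qquad w_k=a_j.$$
For every $s\ge0$ and $0\le l<k$, we have
$$w_l,\dots,w_k\in G_s\quad\Longrightarrow\quad w_{l+1},\dots,w_k\in G_{s+1}.\tag{6}$$
Indeed, $w_k\in A\subseteq G_{s+1}$, and we apply (2) to $2w_q=w_{q-1}+w_{q+1}$ for $q=k-1,\dots,l+1$ in turn.

All the $w_l$ lie in $G_0$, and $w_0\in G_s$ for $s\le i$. Hence (6) with $l=0$ shows that all the $w_l$ lie in $G_i$. Applying (6) another $k-1$ times gives $w_{k-1}\in G_{i+k-1}$. $\square$

By Claim 1, $G^*=\bar G=A$. Since $f$ is regular, its minimal cone is $K(\bar G)$. Thus $\operatorname{sd}(f,\bar G)=0$ and $\operatorname{sd}(f,\mathbb N^n_r)=\nu(f)$.

Finally, $p_0\in G_0$ and $\sum_{j=0}^{m-1}(r-j-1)=L-1$, so Claim 2 gives $p_m\in G_{L-1}\setminus G^*$. Proposition 3.2 now yields $\operatorname{sd}(f,\mathbb N^n_r)\ge L$. $\square$

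We do not know whether $L$ is the exact worst case for $m\ge3$.

The next example shows that the acceleration is necessary. No choice of the blocks $B$ in (1) gives a polynomial bound.

**Example 3.4.** Let $2\le r\le n$. Let $A$ be the set of vectors in $\{0,1\}^n$ with $r$ or $r-2$ ones, and let $f=\sum_{a\in A}x^{2a}$. Every point of $\{0,1\}^n$ is a vertex of the unit cube, so $\bar G=G^*=A$. We show that every run of EMSSOSP from $\mathbb N^n_r$ has at least $\binom n{r-1}$ iterations, whereas $\operatorname{sd}(f,\mathbb N^n_r)\le r$.

Let $\alpha\ne\beta$ be vectors in $\{0,1\}^n$ with $r-1$ ones, and choose $j$ with $\alpha_j=0$ and $\beta_j=1$. Then
$$\alpha+\beta=(\alpha+e_j)+(\beta-e_j)\in A+A.$$
In every iteration we have $A+A\subseteq G+H$, so by (1) no block $B$ contains both $\alpha$ and $\beta$. All $\binom n{r-1}$ such vectors must be removed, which proves the first assertion.

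For the second, suppose that the maximum of $\alpha_j$ on $G_i$ exceeds $1$. Deleting all its maximizers leaves a set closed in $G_i$, so the maximum drops in the next round. Hence $G_{r-1}\subseteq\{0,1\}^n$. Then $A$ is closed in $G_{r-1}$, and $G_r=A$.

The last example shows that the upper bound in Theorem 3.3 does not extend from the Newton polytope to the minimal cone.

**Example 3.5.** Let $k\ge2$, $n\ge2k+1$ and $r\ge4k+3$. We construct a sum of squared monomials $f$ with $\operatorname{sd}(f,\mathbb N^n_r)\ge2^k$.

Let $N=2^k$ and $\{0,1\}^k=\{c_1,\dots,c_N\}$. In $\mathbb Z^k\times\mathbb Z^k\times\mathbb Z$, put $q_j=(c_j,0,1)$ for odd $j$ and $q_j=(0,c_j,2)$ for even $j$. For $j<N$, put
$$b_j=2q_j-q_{j+1}=\begin{cases}(2c_j,\,-c_{j+1},\,0)&j\text{ odd},\\(-c_{j+1},\,2c_j,\,3)&j\text{ even}.\end{cases}$$
Adding $1$ to the first $2k$ coordinates and appending zeros moves all these points into $\mathbb N^n_r$. This preserves midpoints and convex hulls, so we keep the untranslated coordinates. Let $f$ be the sum of the squared monomials corresponding to $A=\{b_1,\dots,b_{N-1}\}$.

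We sort the points of $\bar G$ by their last coordinate, which we call the level.

- A point of level $0$ is a convex combination of the $b_j$ with $j$ odd. Its second block is an integer point of $[-1,0]^k$, hence a vertex of that cube. So the point is one of these $b_j$. Likewise, a point of level $3$ is a $b_j$ with $j$ even.
- A point of level $1$ has its first block in $[-\frac13,\frac43]^k$ and its second block in $[-\frac23,\frac23]^k$. So it is $(c,0,1)$ with $c\in\{0,1\}^k$. Likewise, a point of level $2$ is $(0,c,2)$ with $c\in\{0,1\}^k$.

Suppose that $q_j\in G^*$. Then $q_j$ is the midpoint of two distinct points of $G^*\subseteq\bar G$. By the description above, their levels are $0$ and $2$ if $j$ is odd, and $3$ and $1$ if $j$ is even. Comparing the block which contains $c_j$ shows that $j<N$ and that the two points are $b_j$ and $q_{j+1}$. Thus $q_j\in G^*$ implies $j<N$ and $q_{j+1}\in G^*$. It follows that $q_1\notin G^*$.

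On the other hand, take $G_0=\mathbb N^n_r$. The relation $2q_j=q_{j+1}+b_j$ and (2) show by induction that $q_1,\dots,q_{N-i}\in G_i$. In particular, $q_1\in G_{N-1}$, and Proposition 3.2 gives $\operatorname{sd}(f,\mathbb N^n_r)\ge2^k$.

For $n=2k+1$ and $r=4k+3$, Theorem 3.3 then gives $\operatorname{sd}(f,\bar G)\ge2^k-O(k^2)$. So exponentially many iterations remain even after the Newton polytope has been computed.

## APPENDIX A. A PROOF OF THEOREM 2.4

We fix $S\subseteq\{1,\dots,n\}$ such that $A_S:=A\cap\mathbb N^S$ is nonempty. For $c\in\mathbb Z^n$, we define
$$h(c)=\max_{a\in A_S}c^Ta,\qquad g_i(c)=\max_{\alpha\in G_i\cap\mathbb N^S}c^T\alpha-h(c).$$
The gap $g_i(c)$ is a nonnegative integer which does not increase with $i$. We say that $c$ is *tight* after $i$ rounds if $g_i(c)=0$. The zero vector is always tight, and so are positive multiples of a tight vector.

**Lemma A.1.** *Let $c,c'\in\mathbb Z^n$.*

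(a) *If $g_i(c)>0$, then $g_{i+1}(c)\le g_i(c)-1$.*

(b) *If $g_i(c')=0$ and $\mu\ge0$, then $g_i(c)\le2r\|c-\mu c'\|_\infty$.*

*Proof:* (a) Let $B$ be the set of maximizers of $c$ on $G_i\cap\mathbb N^S$. It is disjoint from $A$. Suppose that $\alpha\in B$ and $2\alpha=\beta+\gamma$ with $\beta,\gamma\in G_i$. Then $\beta,\gamma\in\mathbb N^S$ by nonnegativity, and so $\beta,\gamma\in B$. Hence $G_i\setminus B$ is closed in $G_i$, and it contains $G_{i+1}$.

(b) Let $\alpha$ maximize $c$ on $G_i\cap\mathbb N^S$, and let $a$ maximize $c'$ on $A_S$. Then $c'^T(\alpha-a)\le0$ and $\|\alpha-a\|_1\le2r$. Therefore
$$g_i(c)\le c^T(\alpha-a)\le(c-\mu c')^T(\alpha-a)\le2r\|c-\mu c'\|_\infty.\qquad\square$$

As in [4], we make a vector tight by passing through a sequence of integer approximations of its direction. The next lemma bounds their total error. It is a version of the approximation theorem of Del Pia [2, Section 3], and we include a proof for the form and the constant used here.

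**Lemma A.2.** *Let $u\in\mathbb R^d$. For $j\ge0$, put $I_j=[\frac12 3^{-j},\frac32 3^{-j}]$ and*
$$\varepsilon_j=\min\{\|c-\lambda u\|_\infty\mid c\in\mathbb Z^d,\ \lambda\in I_j\}.$$
*Then $\sum_{j\ge0}\varepsilon_j\le5d/4$.*

*Proof:* Fix $0<\varepsilon<1/2$ and a finite set $J$ of indices with $\varepsilon_j>\varepsilon$. For $X\subseteq J$, let $\lambda_X=\sum_{j\in X}3^{-j}$. If $X\ne Y$ and $j$ is the least index in their symmetric difference, then $|\lambda_X-\lambda_Y|\in I_j$.

Hence the points $\lambda_Xu$ have pairwise distances greater than $\varepsilon$ in $\mathbb R^d/\mathbb Z^d$, measured in the maximum norm. The cubes of side $\varepsilon$ centered at these points are disjoint, so $2^{\#(J)}\varepsilon^d\le1$. Since every $\varepsilon_j$ is at most $1/2$, we obtain
$$\sum_j\varepsilon_j=\int_0^{1/2}\#\{j\mid\varepsilon_j>\varepsilon\}\,d\varepsilon\le d\int_0^{1/2}\log_2\frac1\varepsilon\,d\varepsilon=\frac{1+\ln2}{2\ln2}\,d\le\frac54d.\qquad\square$$

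**Proposition A.3.** *Let $u\in\mathbb Z^n$ have exactly $d\ge1$ nonzero entries. Then $u$ is tight after $25dr$ rounds. It is tight after $r$ rounds if $d=1$, and after $2r-2$ rounds if $d=2$ and $r\ge2$.*

*Proof:* We apply Lemma A.2 to the nonzero entries of $u$. This gives $\lambda_j\in I_j$ and $c_j\in\mathbb Z^n$ with $\|c_j-\lambda_ju\|_\infty=\varepsilon_j$. We may take $\lambda_0=1$ and $c_0=u$. For large $j$, we have $c_j=0$.

With $\mu_j=\lambda_j/\lambda_{j+1}\le9$,
$$\|c_j-\mu_jc_{j+1}\|_\infty\le\varepsilon_j+9\varepsilon_{j+1}.$$
By Lemma A.1, $c_j$ is tight at most $2r(\varepsilon_j+9\varepsilon_{j+1})$ rounds after $c_{j+1}$ is tight. Hence $u$ becomes tight within $20r\sum_j\varepsilon_j\le25dr$ rounds.

If $d=1$, then $u$ is a positive multiple of some $\pm e_k$, whose gap is at most $r$. Lemma A.1(a) gives the assertion.

Now let $d=2$ and $r\ge2$. We may assume that $u$ is supported on the first two coordinates. The functions $\alpha_1$, $\alpha_2$ and $r-\alpha_1-\alpha_2$ are nonnegative on $\mathbb N^n_r$ and have sum $r$. Each is a constant minus $c^T\alpha$, where $c=-e_1,\ -e_2,\ e_1+e_2$, respectively. For two of these vectors, say $c$ and $c'$, we have $u=pc+qc'$ with $p,q\in\mathbb N$.

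Let $s$ and $s'$ be the minima on $A_S$ of the two corresponding functions. Then $s+s'\le r$, $g_0(c)\le s$ and $g_0(c')\le s'$. So both $c$ and $c'$ are tight after $s+s'$ rounds.

We next apply the Euclidean algorithm. While $p,q\ge1$, we replace $(c,q)$ by $(c+c',q-p)$ if $q\ge p$, and $(c',p)$ by $(c+c',p-q)$ otherwise. This preserves $u=pc+qc'$ and ends with $u$ a multiple of $c$ or $c'$. Along the way we keep maximizers $a,a'\in A_S$ of $c,c'$, and we put
$$P=c^T(a-a'),\qquad Q=c'^T(a'-a),\qquad\Phi=P+Q=(c-c')^T(a-a').$$

If $c$ and $c'$ are tight, then the gap of $c+c'$ is at most
$$\kappa=h(c)+h(c')-h(c+c').$$
So one Euclidean step costs at most $\kappa$ rounds. Evaluating $c+c'$ at $a'$ and at $a$ gives $\kappa\le\min\{P,Q\}$.

Let $a''$ maximize $c+c'$ on $A_S$. If $(c+c',a'')$ replaces $(c,a)$, the new value of $\Phi$ is $c^T(a''-a')\le P$. In the other case it is at most $Q$. Thus the new value is at most $\max\{P,Q\}\le\Phi-\kappa$. At the last step with $\kappa\ge1$, we also have $\Phi\ge2\kappa\ge\kappa+1$. Consequently, from any state, the remaining steps cost at most $\max\{\Phi-1,0\}$ rounds in total.

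Initially $P,Q\le r-s-s'$. The total $s+s'+\max\{\Phi-1,0\}$ is therefore at most $2r-2$, unless $s=s'=0$ and $P=Q=r$. In that case, consider the first step, if there is one.

- If $\kappa\le r-1$, it leaves $\Phi\le r$, and the total is at most $2r-2$.
- If $\kappa=r$, then both $a$ and $a'$ maximize $c+c'$. We take $a''$ to be the one which is kept, and this leaves $\Phi=0$. The total is at most $r\le2r-2$. $\square$

*Proof of Theorem 2.4:* Let $\alpha\in G_0\setminus\bar G$ and $S=\{k\mid\alpha_k>0\}$. Then $\#(S)\le\min\{n,r\}$. If $A_S=\emptyset$, then $G_0\setminus\mathbb N^S$ is closed in $G_0$, and so $\alpha\notin G_1$.

Assume that $A_S\ne\emptyset$. Then $S\ne\emptyset$, because $\alpha\notin A$. Let $\Lambda$ be the simplex of probability vectors on $A_S$, which has dimension at most $t-1$. Since $\alpha\notin\operatorname{conv}(A_S)$, the convex sets
$$\Bigl\{\lambda\in\Lambda\Bigm|\sum_{a\in A_S}\lambda_aa_k=\alpha_k\Bigr\}\qquad(k\in S)$$
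have no common point, where $a_k$ denotes the $k$-th entry of $a$. By Helly's theorem, the same is true when $k$ ranges over some $I\subseteq S$ with $\#(I)\le t$. In particular, $\#(I)\le m$.

The projection of $\alpha$ to the coordinates in $I$ thus lies outside the projection of $\operatorname{conv}(A_S)$. So there is $u\in\mathbb Z^n$, supported in $I$, with $u^T\alpha>h(u)$. As soon as $g_i(u)=0$, we have $\alpha\notin G_i$. Proposition A.3 now gives all three bounds, where for $m=2$ we use $r\le2r-2$. $\square$
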